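\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\Bob}{\mathrm{Bob}}
\newcommand{\nm}[1]{\left\|#1\right\|}

\begin{document}

\title{Near-Optimal Communication Bounds for Nonconvex Federated Learning on Point-to-Point Quantum Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning trains one model on data held by many clients, and quantum networks have been proposed as a better medium for it. We determine, up to logarithmic factors, the worst-case communication that such a network needs for smooth nonconvex losses. A server has separate links to $K$ clients, each holding an $L$-smooth loss on $\R^D$. It must output a classical $\varepsilon$-stationary point of the average loss, whose initial optimality gap is at most $\Delta$. The parties may share arbitrary entanglement, and the server may use measurement outcomes to decide whom to contact next. Put $T=L\Delta/\varepsilon^2$. When $T$ exceeds a constant and $D$ exceeds a constant times $\log^4T$, the optimal cost is $\widetilde\Theta(KD+\sqrt K DT)$ qubits. Classical variance-reduced gradient descent attains this cost, so quantum resources save at most logarithmic factors. When $T$ also exceeds a constant times $\sqrt K$, the downlink alone must carry $\widetilde\Omega(\sqrt K DT)$ qubits, even if very long replies are free. The proof shows that correlations among the clients' data can be inserted late in a quantum protocol, by local operations, with errors that only add up. Finally, we transfer the downlink bound to mean square error training with a sinusoidal activation and weight decay. Broadcast downlinks and superpositions of routes are not covered.
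\end{abstract}

\section{Introduction}\label{sec:1}

\IEEEPARstart{L}{arge} models are increasingly trained on records that stay with their owners. In federated learning (FL), a server sends out the current model and the clients answer with updates computed from their own data \cite{mcmahan}. The exchange is repeated many times. The resulting traffic grows with the size of the model, the number of clients and the required accuracy.

Quantum information gives reason to hope for a reduction. A vector of dimension $D$ fits in the amplitudes of $\log D$ qubits, and some distributed problems need exponentially fewer qubits than bits \cite{raz}. A multipartite entangled state also lets many clients act on one common phase, so that their contributions add before anything is measured.

Several works have brought these resources to FL. In 2021, Li, Lu and Deng used blind quantum computation to protect training data \cite{lld}. In 2022, Yu, Gao and Lin proposed a complete gradient descent framework for a quantum star network \cite{ygl}. Their clients estimate gradients on quantum computers, GHZ states aggregate them, and the server stops when the global gradient is small. Every iteration still moves at least on the order of $KD$ bits or qubits for $K$ clients. Montanaro and Shao obtained exponential savings for regression when the output is a quantum state \cite{ms}, and Gilboa et al.\ did so for certain pipelined models \cite{gilboa}. In 2026, Gragera Garc\'es and Pira showed that entanglement saves a factor of two in one exact ring all-reduce \cite{ring}. These results leave a basic question about the architecture of \cite{ygl}. If the server wants a classical trained model, can a different use of the network make the \emph{whole training process} much cheaper? A protocol need not compute any intermediate gradient, so a bound on one aggregation does not settle this.

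The lower bounds known to us do not settle it either. Tsitsiklis and Luo \cite{tl} and Korhonen and Alistarh \cite{ka} bounded the bits needed to minimize quadratics, with a logarithmic dependence on the accuracy. The rate $\varepsilon^{-2}$ for stationary points is optimal in classical and quantum oracle models \cite{cdhs,zl}, and classically even in fixed dimension \cite{zls}. A client, however, knows its entire loss and is not limited to oracle calls. The downlink bounds of \cite{gtr,tyurin} concern restricted families of classical methods. The multiparty quantum bounds of Le Gall and Suruga \cite{ls} assume a fixed communication schedule.

In this paper, we answer the question for smooth nonconvex losses on point-to-point networks with a classical, possibly adaptive, schedule. Let $T=L\Delta/\varepsilon^2$, the order of the iteration count of gradient descent. For large $T$ and $D\gtrsim\log^4T$, the optimal traffic is $KD+\sqrt K DT$ up to logarithmic factors, with or without quantum resources. The upper bound is a rounded version of SPIDER \cite{spider}. Our contribution is the lower bound $\widetilde\Omega(\sqrt KDT)$, which holds even though every individual loss is $L$-smooth.

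Our hard instance hides a chain of about $T/\sqrt K$ addresses, each of $\widetilde\Theta(D)$ bits. To learn the next address, the server must in effect deliver the current one to about half of the clients. The difficulty is to exclude protocols that spread short entangled messages over all clients and over many links of the chain at once. We do this by comparing the protocol with an execution in which each piece of the chain is inserted only when it is needed.

The argument builds on several earlier ideas. The hidden chain is a verifiable line as in \cite{hy}, and unpredictable paths were used for stationary points in \cite{bm}. Auxiliary coordinates that report private data appear in \cite{br}, and our sharing scheme is a wiretap code \cite{wyner}. The quantum analysis uses local transitions \cite{kntz}, the random access code bound \cite{nayak}, and the two-party cut-and-paste argument of Jain, Radhakrishnan and Sen \cite{jrs}. Late insertion resembles oracle reprogramming \cite{ghhm}, except that our clients may already have read and copied their whole tables.

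Sec.~\ref{sec:2} describes the task and states the bounds. Sec.~\ref{sec:3} constructs the hard instances, and Sec.~\ref{sec:4} analyzes them. Sec.~\ref{sec:5} treats the mean square error loss, and Sec.~\ref{sec:6} concludes. Three supporting proofs are given in the appendices.

\section{Review of FL and the Network Model}\label{sec:2}

Logarithms are in base two. The symbols $c$ and $C$ denote positive absolute constants, which may change from line to line.

\textit{A) The training task.} There are a server, Alice, and $K\ge2$ clients. Client $\Bob_k$ holds a loss $E_k:\R^D\to\R$ that is $L$-smooth, meaning that its gradient is $L$-Lipschitz. The instance is \emph{admissible} if
\begin{equation}
E=\frac1K\sum_{k=1}^KE_k\qquad\text{satisfies}\qquad E(0)-\inf E\le\Delta .
\end{equation}
Alice succeeds if she outputs a classical vector $\w$ with $\nm{\nabla E(\w)}\le\varepsilon$. This is the stopping rule of \cite{ygl}. Throughout, $T=L\Delta/\varepsilon^2$.

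\textit{B) The network.} The parties start with any finite-dimensional entangled state that is independent of the losses. Local computation is unlimited. A protocol consists of at most $Q$ \emph{exchanges}, followed by Alice's output measurement. In an exchange, Alice operates on her memory and obtains an index $k$ by a measurement. She then \emph{polls} $\Bob_k$ by sending him one qubit. He processes it together with his memory, in a way that may depend on all of $E_k$, and returns $b$ qubits.

A client receives nothing else. In particular, there is no broadcast and no free signalling through a global clock. Longer messages are sent one qubit at a time with continuation flags, at a constant overhead. Thus $Q$ measures total communication when $b=1$. When $b$ is large, it measures only the downlink.

\textit{C) The cost of training.} Our main result is the following.

\begin{theorem}\label{thm:main}
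There are constants $c,C>0$ with the following property. Let $K\ge2$, $T\ge C\sqrt K$ and $D\ge C\log^4T$. For every protocol in the above model with
\begin{equation}
Q\le\frac{c\sqrt K\,DT}{\log^3T}\qquad\text{and}\qquad b\le2^{cD/\log^3T},
\end{equation}
there is an admissible instance on which Alice succeeds with probability at most $2^{-cD/\log^3T}$.
\end{theorem}

Two standard arguments complete the picture.

\begin{theorem}\label{thm:total}
Let $K\ge2$, $T\ge C$ and $D\ge C\log^4T$. Let $Q^*$ be the least $Q$ for which a protocol with $b=1$ succeeds with probability at least $2/3$ on every admissible instance. Then
\begin{equation}
c\left(KD+\frac{\sqrt K\,DT}{\log^3T}\right)\le Q^*\le C\left(KD+\sqrt K\,DT\right)\log(KDT).
\end{equation}
The upper bound is attained by a classical protocol without entanglement.
\end{theorem}

\section{Hard Instances for Quantum Federated Learning}\label{sec:3}

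The construction has integer parameters $J,n,\ell\ge1$ and a tolerance $\xi\in(0,1]$. We put
\begin{equation}
N=2^{J+1}-2,\qquad M=2^\ell,\qquad H=\lfloor K/2\rfloor,\qquad r=2^{-33}.
\end{equation}
The chain has $N$ layers, and each layer has $M$ addresses. We assume
\begin{equation}\label{eq:standing}
4Jn\le D,\qquad N,K\le M,\qquad \ell_0\le\ell\le c_1\xi^2n,
\end{equation}
where $\ell_0$ is a sufficiently large constant and $c_1\le1/4$ is a sufficiently small one.

\subsection{Data preparation}

$(A1)$ \textit{Sharing an address.} Let $\nu$ be the law of a vector in $\Z^n$ whose coordinates are independent sums of $r^{-2}$ uniform signs. Put $m=Kr^{-2}$. The \emph{aggregate} of shares $y=(y_1,\dots,y_K)$ is
\begin{equation}
a(y)=\frac{y_1+\dots+y_K}{\sqrt{mn}} .
\end{equation}
The next lemma, proved in Appendix~\ref{app:A}, lets the aggregate carry an address that half of the clients cannot see.

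\begin{lemma}\label{lem:share}
There are a finite set of \emph{codewords} in $\R^n$, each labelled by an element of $\Z_M$, and laws $\pi_x$ $(x\in\Z_M)$ on the support of $\nu^K$ with the following properties.
\begin{enumerate}
\item Each codeword has squared norm in $[1-\xi,1+\xi]$. Distinct codewords are more than $5r$ apart.
\item If $y\sim\pi_x$, then $a(y)$ is a codeword with label $x$.
\item For every set $B$ of at most $H$ clients, the marginal of $\pi_x$ on $B$ is pointwise at most $(1+1/N)\nu^B$.
\item If $y\sim\nu^K$, then with probability at least $1-M^{-3}$ the aggregate is \emph{blank}. This means that its squared norm lies in $[1-\xi,1+\xi]$ and that it is more than $5r$ from every codeword.
\end{enumerate}
\end{lemma}

$(A2)$ \textit{Planting the chain.} Set $s_1=0$, and draw $s_2,\dots,s_{N+1}$ independently and uniformly from $\Z_M$. For each layer $t=1,\dots,N$, independently draw shares $(y_{t,1},\dots,y_{t,K})\sim\pi_{s_{t+1}}$. Client $\Bob_k$ receives tables $Y_{t,k}:\Z_M\to\Z^n$ with
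\begin{equation}
Y_{t,k}(s_t)=y_{t,k}.
\end{equation}
All other entries are independent samples of $\nu$. The clients are not told $s_2,\dots,s_{N+1}$.

Write $a_{t,x}$ for the aggregate of $(Y_{t,k}(x))_k$. The data are \emph{regular} if $a_{t,x}$ is blank whenever $x\ne s_t$. By Lemma~\ref{lem:share}, this has probability at least $1-1/M$.

\subsection{Local losses}

We now define losses that decrease along the chain. The model cannot store the whole chain, so it works like a binary counter whose higher digits use larger length scales.

$(B1)$ \textit{Registers.} For every level $j=1,\dots,J$ there are two registers, $(j,0)$ and $(j,1)$. For a register $i$ of level $j$, put
\begin{equation}
\rho_i=2^{j/2},\qquad \tau_i=\rho_i+\rho_i^2/J\le2\rho_i^2 .
\end{equation}
The register occupies $2n$ coordinates of $\w$, written as $(\rho_iz_i,\rho_i\alpha_i)$ with $z_i,\alpha_i\in\R^n$. The vector $z_i$ selects a table entry, and $\alpha_i$ reports its aggregate. The remaining coordinates form a vector $\w_\circ$.

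Fix points $\mathbf e_{t,x}\in\R^n$, for $1\le t\le N$ and $x\in\Z_M$, with norms at most $22$ and mutual distances at least $11$. A volume comparison supplies $2^n\ge NM$ such points. Also fix infinitely differentiable monotone functions from $[0,\infty)$ to $[0,1]$ as follows:
\begin{itemize}
\item $g=1$ on $[0,1]$, $g=0$ on $[2,\infty)$, and $|g'|\le2$;
\item $h=1$ on $[0,1/2]$, $h=0$ on $[3,\infty)$, and $h'<0$ on $[1,2]$;
\item $\psi=1$ on $[0,4]$ and $\psi=0$ on $[5,\infty)$;
\item $p=0$ on $[0,1/2]$, $p=1$ on $[61,\infty)$, and $p'>0$ on $[2,60]$.
\end{itemize}
Each is constant near zero. The associated radial functions therefore have gradients and Hessians bounded independently of $n$.

$(B2)$ \textit{The counter.} Let $\mathcal T_0$ be a single leaf. The root of $\mathcal T_j$ uses register $(j,1)$, and its right child is a leaf. Its left child uses register $(j,0)$ and has two copies of $\mathcal T_{j-1}$ as subtrees. The tree $\mathcal T_J$ has $N$ internal nodes. Number them $1,\dots,N$ in order from left to right, and number the leaves $0,\dots,N$. Let $i(t)$ be the register of node $t$. The level of a node is that of its register.

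We use three facts, which follow directly from the recursion. The root is node $N$, and the registers along any path are distinct. On the path to leaf $t$, the last right turn is at node $t$ and the last left turn is at node $t+1$, whenever these nodes exist. Finally, the node that follows a subtree with root of level $j$ is an ancestor of level at most $j+1$.

Let $\theta(\alpha)=\sum_{\mathbf c}g(\nm{\alpha-\mathbf c}/r)$, where the sum is over codewords. Let $\operatorname{lab}(\alpha)$ be the label of a nearest codeword. It is locally constant on a neighbourhood of the support of $\theta$. For node $t$ with $i=i(t)$, define
\begin{equation}
g_t=\theta(\alpha_i)\sum_xg(\nm{z_i-\mathbf e_{t,x}}),\qquad
h_t=\theta(\alpha_i)\sum_xh(\nm{z_i-\mathbf e_{t,x}}).
\end{equation}
The summands in each of these sums have disjoint supports.

To each vertex $v$ we attach a number $\Lambda_v$ and functions $G_v(\w;x)\in[0,\Lambda_v]$, indexed by $x\in\Z_M$. At leaf $N$, both are zero. At leaf $t<N$, with $i=i(t+1)$, they are
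\begin{equation}\label{eq:leaf}
\Lambda_v=\tau_i,\qquad G_v(\w;x)=\tau_i\,p(\nm{z_i-\mathbf e_{t+1,x}}).
\end{equation}
At node $t$, with $i=i(t)$ and children $\mathrm L$ and $\mathrm R$, they are $\Lambda_t=\Lambda_{\mathrm L}+\Lambda_{\mathrm R}+\tau_i$ and
\begin{equation}\label{eq:node}
G_t(\w;x)=(1-g_t)\bigl[G_{\mathrm L}(\w;x)+\Lambda_{\mathrm R}\bigr]
+g_t\,G_{\mathrm R}(\w;\operatorname{lab}(\alpha_i))+\tau_i(1-h_t).
\end{equation}
Let $G(\w)$ be the function at the root with $x=0$. It is infinitely differentiable and does not depend on the tables.

$(B3)$ \textit{Coupling to the data.} With sums over all pairs $(t,x)$ such that $i(t)=i$, put
\begin{equation}
\psi_i(z)=\sum\psi(\nm{z-\mathbf e_{t,x}}),\qquad
A_{i,k}(z)=\sum\psi(\nm{z-\mathbf e_{t,x}})\,\frac{K\,Y_{t,k}(x)}{\sqrt{mn}} .
\end{equation}
The average $A_i=\frac1K\sum_kA_{i,k}$ equals $\psi_i(z)a_{t,x}$ within distance $5$ of $\mathbf e_{t,x}$, and it vanishes outside these balls.

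Let $\chi(\alpha)=g(\nm\alpha/10)\alpha$, whose Jacobian has norm at most $5$. Let $\lambda\ge1$ be a constant to be chosen. Fix an infinitely differentiable nondecreasing function $\Gamma$ with $\Gamma=0$ on $[0,30]$, $\Gamma'\ge1$ on $[31,\infty)$, and $\Gamma(d)=\lambda d^2$ for $d\ge100$. Before rescaling, the loss of $\Bob_k$ is
\begin{equation}\label{eq:loss}
F_k(\w)=G(\w)+\lambda\nm{\w_\circ}^2+\sum_i\rho_i^2\,\Gamma(\nm{z_i})
+\lambda\sum_i\rho_i^2\Bigl[\nm{\alpha_i}^2-2\langle\chi(\alpha_i),A_{i,k}(z_i)\rangle+\psi_i(z_i)^2\Bigr].
\end{equation}
He can compute it from his own tables. The average $F=\frac1K\sum_kF_k$ has the same form with $A_i$ in place of $A_{i,k}$.

\section{Analysis}\label{sec:4}

We first show that a trained model reveals $s_{N+1}$. We then show that a short quantum protocol cannot find $s_{N+1}$.

\subsection{Smoothness and stationary points}

\begin{proposition}\label{prop:geo}
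There are constants $\lambda,\xi_0,\varepsilon_0,C_0>0$ such that the following holds for $\xi=\xi_0/J$. Every $F_k$ is $C_0\sqrt K$-smooth. For regular data, $F(0)-\inf F\le C_02^J$, and every $\w$ with $\nm{\nabla F(\w)}\le\varepsilon_0$ satisfies $\operatorname{lab}(\alpha_{i(N)})=s_{N+1}$.
\end{proposition}

\begin{proof}
Gradients are taken with respect to the coordinates of $\w$.

\emph{Size and smoothness.} A subtree with root of level $j$ has at most $2^{j-j'+1}$ nodes of level $j'\le j$. Each of its leaves except the last is followed by one of these nodes. Hence a node $t$ of level $j$ has
\begin{equation}
\Lambda_t\le2^{j+2}+2\sum_{j'\le j}2^{j-j'+1}\bigl(2^{j'/2}+2^{j'}/J\bigr)\le C\rho_{i(t)}^2 .
\end{equation}
Fix a direction $\mathbf v\in\R^D$, let $v_i$ be the norm of its part in register $i$, and write $\partial$ for the derivative along $\mathbf v$. Put $S_j=\sum\rho_{i'}v_{i'}$, summed over the registers of level at most $j+1$. The first derivatives of $g_t$ and $h_t$ are $O(v_i/\rho_i)$ and their second derivatives are $O(v_i^2/\rho_i^2)$, where $i=i(t)$. By Eq.~\eqref{eq:node},
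\begin{equation}
|\partial G_t|\le\max(|\partial G_{\mathrm L}|,|\partial G_{\mathrm R}|)+C\rho_iv_i .
\end{equation}
A leaf acting on register $i$ has first and second derivatives $O(\rho_iv_i)$ and $O(v_i^2)$. Summing along a path gives the bound $CS_j$ for the first derivative at a node of level $j$ and at its children. It also shows that the part of $\nabla G$ in register $i$ has norm at most $C_1\rho_i$, for a constant $C_1$. Differentiating once more,
\begin{equation}
|\partial^2G_t|\le\max(|\partial^2G_{\mathrm L}|,|\partial^2G_{\mathrm R}|)+Cv_i^2+Cv_iS_j/\rho_i .
\end{equation}
Therefore $|\partial^2G|\le C\sum_{i,i'}2^{-|j-j'|/2}v_iv_{i'}\le C\nm{\mathbf v}^2$, where $j$ and $j'$ are the levels of $i$ and $i'$.

The remaining terms of Eq.~\eqref{eq:loss} separate over the registers. Every table entry satisfies $\nm{KY_{t,k}(x)}/\sqrt{mn}\le\sqrt K/r$, so their Hessian has norm $O(\sqrt K)$. For regular data, $\nm{A_i}\le3/2$. Then $F(0)\le C2^J$ and $F\ge-C2^J$.

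\emph{The reports are correct.} Choose $\lambda$ with $2\lambda r>C_1+1$. Let the data be regular, and suppose that $\nm{\nabla F(\w)}\le\varepsilon_0\le1$. Consider the gradient of the last sum of $F$ in the coordinates $\rho_i\alpha_i$. It equals $2\lambda\rho_i(\alpha_i-A_i(z_i))$ if $\nm{\alpha_i}\le10$, and otherwise has norm at least $2\lambda\rho_i(10-5\cdot\frac32)$. Its norm is at most $C_1\rho_i+1$, so
\begin{equation}
\nm{\alpha_i-A_i(z_i)}<r\qquad\text{for every }i .
\end{equation}
Suppose that $\nm{z_{i(t)}-\mathbf e_{t,x}}<4$, so that $A_{i(t)}=a_{t,x}$. If $x=s_t$, then near $\alpha_{i(t)}$ we have $\theta=1$ and $\operatorname{lab}=s_{t+1}$. If $x\ne s_t$, then $\theta=0$ near $\alpha_{i(t)}$. If there is no such $x$, then $g_t$ and $h_t$ vanish near $\w$. In all cases, on a neighbourhood of $\w$,
\begin{equation}
g_t=g(d_t),\qquad h_t=h(d_t),\qquad\text{where } d_t=\nm{z_{i(t)}-\mathbf e_{t,s_t}}.
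\end{equation}
Moreover, every leaf $t<N$ of nonzero weight is evaluated at $x=s_{t+1}$.

In particular, $G$ is locally independent of all $\alpha_i$, which gives $2\lambda\rho_i\nm{\alpha_i-A_i}\le\varepsilon_0$. Within distance $5$ of $\mathbf e_{t,x}$, the gradient of the last sum of $F$ in the coordinates $\rho_iz_i$ is
\begin{equation}
2\lambda\rho_i\Bigl[\langle A_i-\alpha_i,a_{t,x}\rangle+\psi_i\,(1-\nm{a_{t,x}}^2)\Bigr]\nabla_z\psi_i ,
\end{equation}
and elsewhere it is zero. Put $\widetilde G=G+\sum_i\rho_i^2\Gamma(\nm{z_i})$. It follows that the gradient of $\widetilde G$ in the coordinates $\rho_iz_i$ has norm at most
\begin{equation}\label{eq:small}
C\left(\varepsilon_0+\xi_0\rho_i/J\right).
\end{equation}

\emph{The counter has finished.} Walk down from the root, going right if $d_t<1$ and left if $d_t>2$. Stop if $1\le d_t\le2$ or at a leaf. Near $\w$, the function $G$ equals the function of the vertex reached, plus a constant, plus the terms $\tau_{i(u)}(1-h(d_u))$ of its proper ancestors $u$.

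Suppose that the walk stops at node $t$. Put $i=i(t)$, and move $z_i$ at unit speed directly away from $\mathbf e_{t,s_t}$. The function $G_{\mathrm R}$ does not change. The function $G_{\mathrm L}$ does not decrease, since it involves $z_i$ only through its last leaf $\tau_ip(d_t)$, with a nonnegative weight. Also $G_{\mathrm L}+\Lambda_{\mathrm R}\ge G_{\mathrm R}$, $g'\le0$, and $\Gamma$ vanishes here. By Eq.~\eqref{eq:node}, $\widetilde G$ increases at rate at least $-\tau_ih'(d_t)\ge c\tau_i$.

Suppose instead that the walk reaches a leaf $t<N$. Then $d_{t+1}>2$. Put $i=i(t+1)$, and move $z_i$ directly away from $\mathbf e_{t+1,s_{t+1}}$. The terms that change are $\tau_ip(d_{t+1})$, $\tau_i(1-h(d_{t+1}))$ and $\rho_i^2\Gamma(\nm{z_i})$, and none decreases. If $\nm{z_i}\le31$, then $d_{t+1}\le53$ and the first term increases at rate at least $c\tau_i$. Otherwise the last term increases at rate at least $\rho_i^2(31-22)/(31+22)\ge c\tau_i$.

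In both cases the gradient of $\widetilde G$ in the coordinates $\rho_iz_i$ has norm at least $c\tau_i/\rho_i=c(1+\rho_i/J)$. This contradicts Eq.~\eqref{eq:small} when $\varepsilon_0$ and $\xi_0$ are small. The walk therefore reaches leaf $N$. Thus $d_N<1$, and $\operatorname{lab}(\alpha_{i(N)})=s_{N+1}$.
\end{proof}

\subsection{Communication needed to follow the chain}

Put
\begin{equation}\label{eq:par}
q=\lfloor\ell/8\rfloor,\qquad Q=(N-1)(qH-1),\qquad
\gamma=4^q\sqrt{3b(Q+q)/M},\qquad \beta=\sqrt{6\gamma}.
\end{equation}

\begin{proposition}\label{prop:chain}
Let the clients hold the tables of step $(A2)$. After any protocol with at most $Q$ exchanges, Alice names $s_{N+1}$ with probability at most $\bigl(\sqrt{3/M}+6KQ\beta\bigr)^2$.
\end{proposition}

We use three standard facts \cite{watrous}. First, for any vectors $\phi,\phi'$ in a bipartite space, not necessarily normalized, some unitary $V$ on the first factor satisfies
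\begin{equation}\label{eq:uhl}
\nm{V\phi-\phi'}^2\le\nm{\Tr_1\phi\phi^\dagger-\Tr_1\phi'\phi'^\dagger}_1 .
\end{equation}
This is Uhlmann's theorem combined with the Powers--St\o rmer inequality. Second, receiving a qubit raises a party's mutual information with a classical variable by at most two bits, even with prior entanglement. Third, Pinsker's inequality gives $\Ex\nm{\sigma^y-\Ex\sigma^y}_1\le\sqrt{2\ln2\cdot I}$ for an ensemble $\sigma^y$ with Holevo information $I$. The proof has five steps.

$(C1)$ \textit{A few polls do not reach a fresh address.}

\begin{lemma}\label{lem:fresh}
Let a client hold one or more tables indexed by $\Z_M$. Their entries are independent samples of $\nu$, independent of the initial state, and are used only as classical controls. In a first phase, the client interacts arbitrarily with another party and sends at most $bQ$ qubits. In a second phase, that party receives a tuple $s$ of independent uniform addresses, one for each table, and polls the client at most $q$ times. Let $\sigma_s$ be its final state. Let $\sigma_s^y$ be this state conditioned on the addressed entries being $y$. Then, for $y$ with independent $\nu$-distributed components,
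\begin{equation}
\Ex_{s,y}\nm{\sigma_s^y-\sigma_s}_1\le\gamma .
\end{equation}
\end{lemma}

\begin{proof}
By adding dummy polls and discarding their replies, we may assume exactly $q$ polls. Modify the process as follows. After the first phase, the client answers $q$ polls whose incoming qubits are halves of shared EPR pairs. Let $\hat\sigma$ be the resulting state of the other party, including the other halves and all replies. It does not depend on $s$, and it has at most $2b(Q+q)$ bits of information about the tables.

For any $s$, the $M$ shifted tuples $s+(x,\dots,x)$ address independent groups of entries. Mutual information is superadditive over independent variables. The information about the entries at a uniform $s$ is thus at most $2b(Q+q)/M$ on average. Writing $\hat\sigma^{s,y}$ for the conditioned state, Pinsker's inequality gives
\begin{equation}
\Ex_{s,y}\nm{\hat\sigma^{s,y}-\hat\sigma}_1\le\sqrt{3b(Q+q)/M}.
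\end{equation}
Given $s$, the other party now runs the second phase alone. At each poll it projects the outgoing qubit and the next EPR half onto the EPR state, and takes the stored reply. Each projection acts as one half of the identity map from the outgoing qubit to the client's input. This defines a completely positive, trace-nonincreasing map that sends $\hat\sigma$ to $4^{-q}\sigma_s$ and $\hat\sigma^{s,y}$ to $4^{-q}\sigma_s^y$. Such maps contract the trace norm, which proves the lemma.
\end{proof}

$(C2)$ \textit{The real execution.} Pad the protocol to exactly $Q$ exchanges. Let $\omega$ denote all the addresses $s_t$ and shares $y_{t,k}$. Store each table entry in its owner's memory. A planted entry starts in the state $|y_{t,k}\rangle$, and every other entry starts in $|\nu\rangle=\sum_y\sqrt{\nu(y)}|y\rangle$.

We purify the shared state and all operations, except the measurements that choose whom to poll. A poll of $\Bob_k$ is then a fixed unitary $U_k$ on his memory and the message register, controlled by his tables in the computational basis. His memory counts his own polls. These changes preserve Alice's output distribution.

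A \emph{branch} $\eta$ is the list of clients polled so far. At any moment, the execution is a family of unnormalized vectors $\Psi_\eta(\omega)$. For such families we use the norm
\begin{equation}
\nm{\Psi}_*^2=\Ex_\omega\sum_\eta\nm{\Psi_\eta(\omega)}^2 .
\end{equation}

Let $P_{t,k}$ act as $|y_{t,k}\rangle\langle y_{t,k}|/\sqrt{\nu(y_{t,k})}$ on the entry $Y_{t,k}(s_t)$. It maps $|\nu\rangle$ to $|y_{t,k}\rangle$ and commutes with $U_k$. Averaging $P_{t,k}^\dagger P_{t,k}$ over $y_{t,k}\sim\nu$ gives the identity.

$(C3)$ \textit{The lazy execution.} We define a second family $\Phi_\eta(\omega)$. It starts with only layer $1$ planted, and with all other entries in $|\nu\rangle$. Divide the exchanges into \emph{epochs} $t=2,\dots,N$, each of length $qH-1$. Call the pair $(s_t,y_{t,k})$ the \emph{envelope} of $\Bob_k$ for layer $t$. The envelopes of layer $1$ count as opened at the start.

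The lazy execution follows the protocol, with an \emph{opening step} after each exchange.
\begin{itemize}
\item After an exchange of epoch $t$ other than its last, a client who has just received his $q$th poll of this epoch opens his envelope for layer $t$. We say that he opens \emph{early}. At most $H-1$ clients do so in an epoch.
\item After the last exchange of epoch $t<N$, all remaining clients open their envelopes for layer $t$, and epoch $t+1$ begins. Nothing is opened after the last exchange of epoch $N$.
\end{itemize}
To open, $\Bob_k$ applies a unitary $V_k$ to his memory. We choose it to minimize
\begin{equation}
\nm{(V_k-P_{t,k})\Phi_\eta(\omega)}
\end{equation}
among the unitaries controlled by his tables of layers greater than $t$. Here $\Phi$ is the state just before the opening step, and ties are broken by a fixed rule.

By induction, $\Phi_\eta$ depends only on the envelopes opened so far. The unitary $V_k$ depends only on $\eta$, on the envelopes opened in earlier steps, and on the envelope that $\Bob_k$ is opening. Each table is used only as a control until its envelope is opened.

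$(C4)$ \textit{Each client can plant his remaining entries locally.} On a given branch, let $P_k$ be the product of the $P_{t,k}$ over the layers that $\Bob_k$ has not opened. Let $P_k^{>t}$ be the product over all layers greater than $t$.

\begin{lemma}\label{lem:local}
Fix a client $k$.
\begin{enumerate}
\item At every moment there are unitaries $W_k=W_k(\eta,\omega)$ on his memory with $\nm{(W_k-P_k)\Phi}_*\le\beta$.
\item Just before an opening step of epoch $t$, we have $\nm{P_k^{>t}(V_k-P_{t,k})\Phi}_*\le\beta$, where only the branches on which he opens in this step are counted.
\end{enumerate}
\end{lemma}

\begin{proof}
For a branch $\eta$ and a layer $u$, let $B_u$ consist of $k$ and the clients who have so far opened layer $u$ early. Then $|B_u|\le H$. Define the \emph{free law} of $\omega$ for this branch as follows. The addresses $s_2,\dots,s_{N+1}$ are uniform, the shares of layer $u$ indexed by $B_u$ have law $\nu$, and all of these are independent. The other shares of layer $u$ follow their conditional law under $\pi_{s_{u+1}}$, chosen arbitrarily if the condition has probability zero. By Lemma~\ref{lem:share}, the true law is pointwise at most $(1+1/N)^N<3$ times the free law. At the cost of a factor $3$ in squared norms, we may therefore use the free law on each branch.

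These laws arise from a single experiment. Run the lazy execution, drawing a share from $\nu$ whenever a client opens early. At the end of epoch $u$, let $\Bob_k$ open first if he has not done so, again with a share drawn from $\nu$. Only then draw $s_{u+1}$ and the remaining shares, and let the others open. Layer $1$ is drawn in the same order at the start. This order is allowed because simultaneous openings commute and do not use each other's shares.

Regard everything outside the memory of $\Bob_k$ as one party. It also keeps a classical record of the branch and the draws, and tells him which $V_k$ to apply when he opens. He sends it at most $bQ$ qubits. Let $t$ be the current epoch, and split the branches into two classes.

\emph{Branches on which he has not opened layer $t$.} Stop the experiment at the present moment, or just before he opens layer $t$ if that comes first. Take as the first phase everything before $s_t$ is drawn. Afterwards he is polled at most $q$ times and receives nothing else. Lemma~\ref{lem:fresh} applies to his tables of layers $t,\dots,N$.

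\emph{Branches on which he has opened layer $t$.} The addresses $s_{t+1},\dots,s_N$ have not been drawn yet. Lemma~\ref{lem:fresh} applies to his tables of layers $t+1,\dots,N$, with an empty second phase. If $t=N$, then $P_k$ is the identity and there is nothing to prove.

In either class, the tables concerned have served only as controls. Applying $P_k$ is therefore the same as conditioning their addressed entries on his shares. Choose $W_k$ by Eq.~\eqref{eq:uhl}, separately for each $\eta$ and $\omega$. The other party's states are block diagonal in the classical record. Hence the resulting trace norms, averaged over the free laws and summed over one class, total at most $\gamma$. This gives $\nm{(W_k-P_k)\Phi}_*^2\le3\cdot2\gamma=\beta^2$.

For the second claim, note that under the free law his shares of layers greater than $t$ have law $\nu$ and are independent of the addresses and of $(V_k-P_{t,k})\Phi_\eta$. So $P_k^{>t}$ preserves the mean squared norm of this vector. Decompose $\Phi_\eta=\sum_Z|Z\rangle\phi_Z$ according to the contents $Z$ of his tables of layers greater than $t$. Applying Eq.~\eqref{eq:uhl} to each pair $\phi_Z$, $P_{t,k}\phi_Z$ yields a unitary controlled by $Z$, and $V_k$ is at least as good. The sum of the trace norms is the distance seen by the other party when it also knows $Z$. Apply Lemma~\ref{lem:fresh} as for the first class, to the single table of layer $t$, with $Z$ as shared randomness. The squared norm is at most $3\gamma\le\beta^2$.
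\end{proof}

Lemma~\ref{lem:local} concerns only the lazy execution. Its bound does not depend on the distance from the real one, which is why the errors below add instead of compounding.

$(C5)$ \textit{Comparing the executions.} We maintain unitaries $W_k$ with $\nm{(W_k-P_k)\Phi}_*\le\beta$, and we track
\begin{equation}
\delta=\Bigl\|\Psi-\Bigl(\bigotimes_kW_k\Bigr)\Phi\Bigr\|_* .
\end{equation}
Initially, let $W_k$ turn $|\nu\rangle$ into $|y_{t,k}\rangle$ at the entry $s_t$ of each layer $t\ge2$. Then $W_k\Phi=P_k\Phi$ and $\delta=0$. Alice's operations are isometries into the direct sum of the new branches. They commute with $W_k$ and $P_k$, so they change neither quantity.

Consider a poll or an opening step. On each branch it acts as $\bigotimes_kX_k$ in the lazy execution and as $\bigotimes_k\bar X_k$ in the real one. The pair $(X_k,\bar X_k)$ is $(U_k,U_k)$ for a polled client, $(V_k,I)$ for a client who opens, and $(I,I)$ otherwise. Let $P_k'$ be the operator $P_k$ after the step, and let $W_k'$ be given by Lemma~\ref{lem:local} after the step. Then
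\begin{align}
\nm{(W_k'-P_k')X_k\Phi}_*&\le\beta,\label{eq:one}\\
\nm{(P_k'X_k-\bar X_kP_k)\Phi}_*&\le\beta,\label{eq:two}\\
\nm{\bar X_k(P_k-W_k)\Phi}_*&\le\beta.\label{eq:three}
\end{align}
Eq.~\eqref{eq:one} holds because the $X_j$ with $j\ne k$ are unitaries on other registers. The vector in Eq.~\eqref{eq:two} vanishes unless $\Bob_k$ opens, and then the second claim of Lemma~\ref{lem:local} applies. Eq.~\eqref{eq:three} is the property being maintained.

Thus $\nm{(W_k'X_k-\bar X_kW_k)\Phi}_*\le3\beta$. On each branch, these unitaries act on disjoint registers for different $k$. Replacing them one at a time shows that $\delta$ grows by at most $3K\beta$. There are at most $2Q$ polls and opening steps, so at the end $\delta\le6KQ\beta$.

Let $\Pi_x$ be Alice's projector for the answer $x$. It commutes with every $W_k$, so
\begin{equation}
\nm{\Pi_{s_{N+1}}\Psi}_*\le\nm{\Pi_{s_{N+1}}\Phi}_*+6KQ\beta .
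\end{equation}
In the final lazy state, only early envelopes of layer $N$ have been opened. Under the free law, $s_{N+1}$ is uniform and independent of all opened envelopes. Hence $\nm{\Pi_{s_{N+1}}\Phi}_*^2\le3/M$. This proves Proposition~\ref{prop:chain}.\hfill$\square$

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:total}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale the losses by
\begin{equation}
E_k(\w)=\frac{\varepsilon\zeta}{\varepsilon_0}F_k(\w/\zeta),\qquad
\zeta=\frac{C_0\sqrt K\,\varepsilon}{\varepsilon_0L}.
\end{equation}
By Proposition~\ref{prop:geo}, each $E_k$ is $L$-smooth. For regular data, an $\varepsilon$-stationary point of $E$ reveals $s_{N+1}$, and the initial gap is at most $(C_0/\varepsilon_0)^22^J\sqrt K\varepsilon^2/L$. Take the largest $J$ for which this is at most $\Delta$. Since $T\ge C\sqrt K$, we have $1\le J\le\log T$ and $2^J=\Theta(T/\sqrt K)$.

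Put $n=\lfloor D/(4J)\rfloor$, $\xi=\xi_0/J$ and $\ell=\lfloor c_2D/\log^3T\rfloor$. For a small constant $c_2$, this gives $\ell\le c_1\xi^2n$. The assumption $D\ge C\log^4T$ implies
\begin{equation}
D/\log^3T\ge\max\bigl(C\log T,\;C^{3/4}D^{1/4}\bigr).
\end{equation}
The numbers $N$, $K$ and $Q+q$ of Eq.~\eqref{eq:par} are bounded by a fixed polynomial in $T$ and $D$. For large $C$ they are therefore at most $M^{1/100}$, and Eq.~\eqref{eq:standing} holds. For small $c$ we also have $b\le M^{1/100}$.

The number of exchanges allowed by Proposition~\ref{prop:chain} is
\begin{equation}
(N-1)(qH-1)=\Omega(2^JK\ell)=\Omega\bigl(\sqrt K\,DT/\log^3T\bigr).
\end{equation}
Since $4^q\le M^{1/4}$, we have $\beta^2=O(M^{-0.24})$. So Alice names $s_{N+1}$ with probability $O(M^{-1/5})$. Regular data give admissible instances and have probability at least $1/2$. On one of them, the probability of successful training is $O(M^{-1/5})\le2^{-cD/\log^3T}$.
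\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:total}]
Appendix~\ref{app:B} gives the upper bound, and Appendix~\ref{app:C} gives $Q^*=\Omega(KD)$. If $T\ge C\sqrt K$, Theorem~\ref{thm:main} supplies the other term of the lower bound. Otherwise that term is $O(KD)$.
\end{proof}

\section{Application: Training with the Mean Square Error Loss}\label{sec:5}

The framework of \cite{ygl} minimizes the mean square error of a model $f(\mathbf x\cdot\w)$, where the activation $f$ may be nonlinear. After adding weight decay, one fixed analytic activation already contains our hard instances. The data sets are finite, but we do not bound their size or their labels.

\begin{theorem}\label{thm:mse}
Let $f(u)=\sin u+\cos u$. Theorem~\ref{thm:main} remains true, with different constants, for admissible instances of the form
\begin{equation}\label{eq:mse}
E_k(\w)=\frac1{2S}\sum_{i=1}^{S}\bigl[f(\mathbf x_{k,i}\cdot\w)-\mathrm y_{k,i}\bigr]^2+\mu\nm\w^2,
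\end{equation}
where the sample count $S$ and the weight decay $\mu>0$ are common to all clients and are chosen by the construction.
\end{theorem}

\begin{proof}
Run the construction with $L/2$, $\Delta/2$ and $2\varepsilon$. It gives finitely many possible local losses. By Eq.~\eqref{eq:loss}, each has the form $\mu\nm\w^2+R_k(\w)$ with a common $\mu>0$. The function $R_k$ does not depend on $\w_\circ$. It is independent of any block $z_i$ or $\alpha_i$ once that block has norm at least $100$. In particular, it has a bounded gradient.

Restrict $R_k$ to a large cube centred at zero and extend it periodically. The extension is infinitely differentiable, because near two opposite faces $R_k$ does not depend on the block that distinguishes them. The modified losses have the same Hessian bounds. Reduction into the cube does not increase $\nm\w$, so their average has no larger initial gap. If the cube is large enough, the quadratic term makes the gradient norm exceed $2\varepsilon$ everywhere outside it. No new $2\varepsilon$-stationary point appears.

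Next, truncate the Fourier series of the extension. The error in values, gradients and Hessians can be made uniformly as small as desired. Since $f(u)$ and $f(-u)$ span the sine and the cosine, the truncated series has the form $\sum_i\kappa_if(\mathbf x_i\cdot\w)$. Give $\mathbf x_i$ the label $-S\kappa_i$, and add samples with $\mathbf x=0$ until there are $S$ in all. The first term of Eq.~\eqref{eq:mse} then equals
\begin{equation}
\sum_i\kappa_if(\mathbf x_i\cdot\w)+\frac1{2S}\sum_if(\mathbf x_i\cdot\w)^2+\text{constant},
\end{equation}
with both sums over the original frequencies. The middle term and its first two derivatives tend uniformly to zero as $S\to\infty$.

For small enough errors, the new losses are $L$-smooth. For regular data, their average has initial gap at most $\Delta$, and its $\varepsilon$-stationary points reveal $s_{N+1}$. Each client computes his samples from his own tables, so Proposition~\ref{prop:chain} applies as before.
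\end{proof}

\section{Conclusions}\label{sec:6}

We have determined the worst-case communication cost of smooth nonconvex FL on a point-to-point quantum network, up to logarithmic factors and for dimensions above a polylogarithmic threshold. Entanglement, quantum messages and adaptive client selection together do not improve on classical variance reduction by more than such factors. Once $T\gtrsim\sqrt K$, the downlink alone forces this cost. Improving only the aggregation of gradients therefore cannot remove it. The theorem does not limit the benefits in local computation and privacy sought in \cite{ygl}.

The proof needs nonconvex losses, separate charges for separate recipients, and a classical choice of recipient. Theorem~\ref{thm:main} says nothing about linear regression, broadcast downlinks or messages routed in superposition. We have also left logarithmic factors between the upper and lower bounds.

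\appendices

\section{Construction of the Sharing Scheme}\label{app:A}

We prove Lemma~\ref{lem:share}. Let $\mathsf p$ be the law of $a(y)$ for $y\sim\nu^K$. A sum of $m'$ signs takes each value with probability at most $1/\sqrt{m'}$. By comparing volumes, a ball of radius $d\sqrt n$ contains at most $(5(d+1/2))^n$ integer points. Since $\sqrt m\ge1/r$, every ball of radius $5r$ has $\mathsf p$-measure at most
\begin{equation}\label{eq:ball}
\bigl(25r+2.5/\sqrt m\bigr)^n\le2^{-28n}.
\end{equation}
Bernstein's inequality for squares of subgaussian variables \cite{vershynin} gives $\Pr[\,|\nm a^2-1|>\xi\,]\le2e^{-c\xi^2n}$.

Let $\mathcal G$ be the set of values $a$ with $|\nm a^2-1|\le\xi$ and $\mathsf p(a)\ge(20\sqrt m)^{-n}$. At most $(10\sqrt m)^n$ values have $\nm a^2\le2$. By Eq.~\eqref{eq:standing},
\begin{equation}
1-\mathsf p(\mathcal G)\le2e^{-c\xi^2n}+2^{-n}\le M^{-4}.
\end{equation}

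For each label $x$, draw $2^{12n}$ codewords independently from $\mathsf p$ conditioned on $\mathcal G$. There are at most $2^{13n}$ in total. By Eq.~\eqref{eq:ball}, some pair is within $5r$ with probability at most $2\cdot2^{26n-28n}$. To sample $\pi_x$, choose a uniform codeword $\mathbf c$ with label $x$ and draw from $\nu^K$ conditioned on $a(y)=\mathbf c$.

For $|B|=H$, Bayes' rule gives the density of the marginal of $\pi_x$ relative to $\nu^B$ as
\begin{equation}\label{eq:ratio}
2^{-12n}\sum_{\mathbf c\text{ with label }x}\frac{\Pr_{\nu^K}[a(y)=\mathbf c\mid y_B]}{\mathsf p(\mathbf c)} .
\end{equation}
At least $m/2$ signs in each coordinate lie outside $B$, so every summand is at most $(20\sqrt2)^n\le2^{5n}$. Over the choice of codewords, the summands are independent with mean at most $1/\mathsf p(\mathcal G)\le1+1/(2N)$. By Hoeffding's inequality, Eq.~\eqref{eq:ratio} exceeds $1+1/N$ with probability at most $\exp(-2^{2n}/(2N^2))$.

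The expression depends only on $x$ and the sum of the shares in $B$. There are at most $M(m+1)^n=2^{O(n^2)}$ such pairs, and $N^2\le2^{n/2}$. A union bound gives a choice of codewords with the first three properties, smaller sets $B$ following by marginalization. Finally, an aggregate drawn from $\mathsf p$ fails to be blank with probability at most $M^{-4}+2^{13n-28n}\le M^{-3}$.\hfill$\square$

\section{A Matching Classical Protocol}\label{app:B}

We count the bits in SPIDER \cite{spider}. Rescale so that $L=\varepsilon=1$ and $\Delta=T$. Put $u=\lceil\sqrt K\rceil$ and $I=\lceil100T\rceil$. Starting from $\w_0=0$, Alice takes $I$ steps
\begin{equation}
\w_{i+1}=\w_i-\frac{\mathbf v_i}{10\nm{\mathbf v_i}},
\end{equation}
using any unit direction if $\mathbf v_i=0$. If $u$ divides $i$, then $\mathbf v_i$ is the average of all local gradients. Otherwise she samples $16u$ clients independently and adds to $\mathbf v_{i-1}$ the average of their differences $\nabla E_k(\w_i)-\nabla E_k(\w_{i-1})$.

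The sampling errors are martingale differences. Their accumulated second moment is at most $u\cdot10^{-2}/(16u)=40^{-2}$. Round all transmitted points and gradients to a grid of spacing $1/(240u\sqrt D)$. This changes each reported gradient by at most $1/(240u)$, and each $\mathbf v_i$ by at most $1/40$. Hence $e_i=\nm{\mathbf v_i-\nabla E(\w_i)}$ has mean at most $1/20$. Smoothness gives
\begin{equation}
E(\w_{i+1})\le E(\w_i)-\frac{\nm{\nabla E(\w_i)}-2e_i}{10}+\frac1{200}.
\end{equation}
Summing shows that a uniformly chosen iterate $\w_i$ with $i<I$ has expected gradient norm at most $1/4$. Alice outputs it and succeeds with probability at least $3/4$.

Individual gradients may be large, so the clients send residues of their integer grid coordinates, as in \cite{ygl}. Alice needs only differences of one client's reports and sums of all $K$ reports. Since $\nm{\nabla E(\w_i)}\le\sqrt{2T}+I/10$, a modulus polynomial in $K,D,T$ determines both. The iterates have norm $O(T)$. Each message thus has $O(D\log(KDT))$ bits, and there are $O(K+\sqrt KT)$ messages.\hfill$\square$

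\section{The Cost of Hearing from Every Client}\label{app:C}

We show that $Q^*=\Omega(KD)$, by isolating one client at a time as in \cite{ka}. Choose $2^D$ vectors of norm at most $6\varepsilon$ with mutual distances at least $3\varepsilon$, and let $\mathbf v$ be uniform among them. Let $\mathbf g_1,\dots,\mathbf g_K$ be independent centred isotropic Gaussian vectors of equal variance, with average $\bar{\mathbf g}$. Put
\begin{equation}
E_k(\w)=\frac L2\nm\w^2+\langle\mathbf v+\mathbf g_k-\bar{\mathbf g},\w\rangle .
\end{equation}
The instance is admissible for $T\ge18$, and an $\varepsilon$-stationary point determines $\mathbf v$.

Fix $k$, and merge Alice with all other clients. The noise in their $K-1$ inputs is a nondegenerate Gaussian. For a large enough variance, they initially have at most one bit of information about $\mathbf v$. Condition on the classical record of whom Alice polls. An exchange then adds at most twice the probability that she polls $\Bob_k$ to this information. By Fano's inequality, the final information is at least $2D/3-1$. Every client is therefore polled at least $D/3-1$ times in expectation. Summing over $k$ proves the claim.\hfill$\square$

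\end{document}
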